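\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\rset}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pc}{\mathcal P}
\newcommand{\nnorm}[1]{\left\vert\!\left\vert\!\left\vert#1\right\vert\!\right\vert\!\right\vert}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Exact contraction radii for Gaussian graphical models]{Exact contraction radii for quasi-Bayesian neighborhood selection in Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the simultaneous estimation of all $p$ neighborhood regressions of a Gaussian graphical model of maximum degree $s$. Atchad\'e (2015) showed that a product-form quasi-posterior distribution contracts at the rate $\sqrt{s\log(p)/n}$ in the largest Euclidean column norm, with a constant that grows with a restricted condition number. We find the best possible radius, constant included. With no eigenvalue condition, $s\le p^{1-\varepsilon}$ and $s^2\log p=o(n)$, it is $\sqrt{2s/n}\,(\sqrt{\log p}+\sqrt{\log(p/s)})$ for the standardized coefficients. A product-form quasi-posterior attains it, up to a factor arbitrarily close to one, without knowledge of the degree, the variances or the spectrum. For well-conditioned models $s\log p=o(n)$ suffices, with a radius that depends explicitly on the largest eigenvalue. We also find the exact radii in the entrywise norm and in the matrix $\ell_1$ norm, where a phase transition appears. The lower bounds hold for all procedures, Bayesian or not.
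\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
We ask how accurately the neighborhoods of a large Gaussian graphical model can be estimated all at once. The data are $n$ independent draws from $\mathbf N(0,\vartheta^{-1})$ on $\rset^p$, and the graph of $\vartheta$ has maximum degree at most $s$. Following \citet{MB06}, the target is the matrix $\theta_\star$ whose $j$-th column holds the coefficients of the regression of the $j$-th variable on the others.

\citet{A15} combined these regressions with spike-and-slab priors into a quasi-posterior distribution that factorizes over the nodes. His main result (Theorem 7 there) is contraction at the rate $\sqrt{s\log(p)/n}$ in the $L_{\infty,2}$ norm, the largest Euclidean norm of a column. The constant is a large number times a function of restricted eigenvalues, and the prior in the theorem is tuned with unknown features of $\vartheta$. The quasi-Bayesian approach was developed further by \citet{A19}, \citet{AB18} and \citet{ZYG22}, and rates for full-likelihood posteriors were obtained by \citet{BG15} and \citet{LM19}. On the frequentist side, minimax rates for precision matrices with bounded spectrum are known in operator norms \citep{CLZ16} and entrywise \citep{RSZZ15}. \citet{MVL20} and \citet{KKMM20} showed that recovering the graph requires no bound on the condition number. None of these results identifies the optimal constant.

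Exact constants are known for a single sparse vector. The minimax error $\sqrt{2s\log(p/s)/n}$ goes back to \citet{DJHS92} in the sequence model, where it is attained adaptively by false discovery rate thresholding \citep{ABDJ06,JZ13}. It extends to regression with independent Gaussian covariates \citep{SC16,JM18}. These works are the closest to ours, but their constant is not the right one here. The worst of $p$ regressions undergoes a large deviation, whose effect is amplified when the covariates are dependent.

We solve this large deviation problem. Let $L_{\infty,q}$ denote the largest $\ell_q$ norm of a column of standardized coefficients. Over all precision matrices of degree at most $s\le p^{1-\varepsilon}$, with $s^2\log p=o(n)$, the minimax contraction radii are
\begin{align*}
L_{\infty,2}:&\quad \sqrt{\frac{2s}{n}}\left(\sqrt{\log p}+\sqrt{\log(p/s)}\right),\\
L_{\infty,1}:&\quad 2s\sqrt{\frac{\log(p^2/s)}{n}}\qquad (s\to\infty),\\
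L_{\infty,\infty}:&\quad \frac{\sqrt{2\log p}+\sqrt{\log(ps)}}{\sqrt{2n}}.
\end{align*}
The first is at least twice the classical value for one vector. If the normalized precision matrix has largest eigenvalue at most $L\le s$, the $L_{\infty,2}$ radius improves to
\[\sqrt{2s\log(p/s)/n}+\sqrt{2L\log(p)/n},\]
and $Ls\log p=o(n)$ is enough. This is exact when $L\geq 2$ divides $s$ or is of smaller order than $s$. The corresponding $L_{\infty,1}$ radius changes form at $L\log p=s\log(p/s)$. We are not aware of a published exact constant for graphical models in any of these norms.

The upper bounds are attained by a product-form quasi-posterior with a spike and Laplace slab prior. Its quasi-likelihood is tempered and built on debiased statistics. Some change is needed, since we show that the original quasi-posterior loses a factor of order $\sqrt L$ whatever the slab.

Section \ref{sec:qb} sets up the problem and states this last fact. Section \ref{sec:ggm} contains the construction and the main results. Section \ref{sec:conc} discusses what remains open, and Section \ref{sec:proof} gives the proofs.

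\section{Quasi-Bayesian neighborhood selection}\label{sec:qb}
For a positive definite $\vartheta\in\rset^{p\times p}$, define $R$ by $R_{kj}=\vartheta_{kj}/\sqrt{\vartheta_{kk}\vartheta_{jj}}$. For an integer $1\le s<p$ and a real $1\le L\le s+1$, let $\Pc(s,L)$ be the set of $\vartheta$ with at most $s$ non-zero off-diagonal entries per column and $\lambda_{\max}(R)\le L$. Since $|R_{kj}|\le1$, the class $\Pc(s,s+1)$ contains every precision matrix of degree at most $s$. The smallest eigenvalue is never restricted.

\begin{assumption}\label{H1}
The rows of $X\in\rset^{n\times p}$ are independent with law $\mathbf N(0,\vartheta^{-1})$, where $\vartheta\in\Pc(s,L)$.
\end{assumption}

We index the $j$-th column of $\theta\in\rset^{(p-1)\times p}$ by $k\ne j$. The true value is $\theta_{\star kj}=-\vartheta_{kj}/\vartheta_{jj}$. For $q\in\{1,2,\infty\}$ we use the norm
\[\nnorm{\theta}_q=\max_{1\le j\le p}\left\|\left(\sqrt{\vartheta_{jj}/\vartheta_{kk}}\;\theta_{kj}\right)_{k\neq j}\right\|_q.\]
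The weights make the loss independent of the units of the variables. When $\vartheta$ has constant diagonal, as in all our lower bounds, $\nnorm{\cdot}_2$ is the norm of \citet{A15}. In general the two differ by at most a factor $\max_{j,k}\sqrt{\vartheta_{jj}/\vartheta_{kk}}$.

Write $X^{(j)}$ for $X$ without its $j$-th column. The quasi-posterior of \citet{A15} is
\begin{equation}\label{eq:old}
\check\Pi(\mathrm d\theta|X)\propto\prod_{j=1}^p f_j(\theta_{\cdot j})\Pi_j(\mathrm d\theta_{\cdot j}),\qquad f_j(u)=\exp\left(-\frac{\|X_{\cdot j}-X^{(j)}u\|_2^2}{2\sigma_j^2}\right).
\end{equation}
His priors are of the type studied by \citet{CSV15}. For some $c\in(0,1]$ and all large $p$ they satisfy
\begin{equation}\label{eq:priortail}
\Pi_j(\|u\|_0\ge d)\le p^{-cd}\,\Pi_j(\{0\}),\qquad d\ge1.
\end{equation}
For such priors the dependence on the spectrum cannot be removed by a better proof, even with the ideal variances.

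\begin{proposition}\label{prop}
Let $p\to\infty$ with $2\le L\le s<p$ and $n\ge s\log p$, and fix $c\in(0,1]$. There are $\vartheta\in\Pc(s,L)$ such that, for $\sigma_j^2=1/\vartheta_{jj}$ and any non-random priors satisfying \eqref{eq:priortail},
\[\PE\left[\check\Pi\left(\nnorm{\theta-\theta_\star}_2>\frac18\sqrt{\frac{cLs\log p}{n}}\;\Big|\;X\right)\right]\to1.\]
\end{proposition}
\begin{proof}See Section \ref{sec:pf:prop}.\end{proof}

\section{A debiased quasi-posterior for Gaussian graphical models}\label{sec:ggm}
Fix an accuracy parameter $\eta\in(0,1/10]$. Throughout we write
\[t=\sqrt{2\log p},\qquad \tau=\sqrt{2\log(p/s)},\qquad \omega=t\sqrt{L/s}.\]

\subsection{Quasi-likelihood}
Let $X^0$ consist of the first $n_0=\lfloor\eta n\rfloor$ rows of $X$. We use it for a preliminary subset selection with unknown variance, in the spirit of \citet{G08}. With $A_0=3000$, let $\tilde\theta_{\cdot j}$ minimize
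\begin{equation}\label{eq:pilot}
\frac{\|X^0_{\cdot j}-X^{0(j)}u\|_2^2}{1-A_0\|u\|_0\log(p)/n_0}\quad\text{subject to}\quad A_0\|u\|_0\log p\le n_0/2,
\end{equation}
with ties broken by a fixed ordering of the supports. Set $\hat\sigma_j^2=\|X^0_{\cdot j}-X^{0(j)}\tilde\theta_{\cdot j}\|_2^2/n_0$. Let $W$ consist of the other $N=n-n_0$ rows of $X$, with column $k$ divided by $\hat\sigma_k$. On this scale the preliminary coefficients are $\tilde\beta_{kj}=\tilde\theta_{kj}\hat\sigma_k/\hat\sigma_j$, and the residuals are $\hat\xi_j=W_{\cdot j}-W^{(j)}\tilde\beta_{\cdot j}$.

We then debias, as in \citet{ZZ14}, \citet{vdG14} and \citet{JM14}. Fix $j$, put $V=W^{(j)}$, and set
\[\tilde Z_{\cdot k}=(\hat\xi_k+\tilde\beta_{jk}\hat\xi_j)/\sqrt N,\qquad k\ne j.\]
The column $W_{\cdot j}$ cancels here, so $\tilde Z$ is a function of $(X^0,V)$. Choose $Z\in\rset^{N\times(p-1)}$ and $\Lambda\ge0$ to minimize $\Lambda$ subject to $\max_k\|Z_{\cdot k}-\tilde Z_{\cdot k}\|_2\le\eta$ and
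\begin{equation}\label{eq:Z}
|v'(Z'V-\sqrt N I)u|\le 40\sqrt{\frac{(\|u\|_0+\|v\|_0)\log p}{N}}\,\min(\Lambda\|v\|_2,\|v\|_1)\,\|Vu\|_2
\end{equation}
for all $u,v$ with $\|u\|_0+\|v\|_0\le N/(100\log p)$. This adapts the program of \citet{JM14} from coordinates to sparse directions. We take the lexicographically smallest minimizer, or $Z=\tilde Z$ if the program is infeasible. In both cases $Z$ is a function of $(X^0,V)$. Define
\[y_{\cdot j}=\sqrt N\tilde\beta_{\cdot j}+Z'\hat\xi_j,\qquad \mu_{kj}=\sqrt N\,\theta_{kj}\hat\sigma_k/\hat\sigma_j.\]
Thus $\mu$ is a rescaling of the parameter $\theta$, and we write $\mu_\star$ for its true value. The quasi-likelihood of node $j$ is $\exp(-\gamma\|y_{\cdot j}-\mu_{\cdot j}\|_2^2/2)$, with $\gamma=\eta^{-6}$. It is a moment-based criterion of the kind used by \citet{CH03}.

\subsection{Prior distribution}
Let $|y_{\cdot j}|_{(1)}\ge|y_{\cdot j}|_{(2)}\ge\cdots$ be the ordered absolute entries of $y_{\cdot j}$, and put $\ell_i=\sqrt{2\log(p/i)}+5\eta t$ for $1\le i\le p$.

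\begin{assumption}\label{H2}
The $\mu_{kj}$ are a priori independent with law
\[(1-p^{-4})\delta_0(\mathrm dx)+p^{-4}\frac{\gamma\lambda_j}{2}e^{-\gamma\lambda_j|x|}\,\mathrm dx,\]
where $\lambda_j$ depends on the norm of interest as follows.
\begin{enumerate}
\item For $q=2$, $\lambda_j=\ell_{\hat\imath+1}$, where $\hat\imath$ is the largest $i$ with $|y_{\cdot j}|_{(i)}\ge\ell_i$, and $\hat\imath=0$ if there is none.
\item For $q=1$, $\lambda_j=h+5\eta t$, where $h=(u_0^2+\tau^2)/(2u_0)$, $u_0=\max\big(\tau,\sqrt{(\tau^2+\bar\omega^2)/2}\big)$ and $\bar\omega=\omega+2\eta t$.
\item For $q=\infty$, $\lambda_j=\frac12\big(\sqrt2\,t-\sqrt{2\log(ps)}\big)+5\eta t$.
\end{enumerate}
\end{assumption}

We call $\hat\Pi_q(\mathrm d\theta|X)$ the resulting quasi-posterior. The empirical Bayes rule in (1) is the step-up rule of \citet{ABDJ06} and \citet{JZ13} with an added margin. The distribution $\hat\Pi_2$ depends only on the data and on $\eta$.

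\subsection{Exact simulation}
Under $\hat\Pi_q$ all the entries of $\theta$ are independent. Each is a mixture, with explicit weights, of an atom at zero and two truncated normal distributions. Once $y$ is available, an exact draw takes $O(p^2)$ univariate draws. Computing $y$ is the expensive part, since \eqref{eq:pilot} and \eqref{eq:Z} range over all small supports.

\subsection{Posterior contraction and exact radius}
Define $r_q=r_q(s,L)$ by
\[r_2=\sqrt s\,\big(\tau+\min(\omega,t)\big),\qquad r_\infty=\frac{\sqrt2\,t+\sqrt{2\log(ps)}}2,\]
\[r_1=s\,\psi(\tau,\omega),\qquad \psi(\tau,\omega)=\begin{cases}\tau+\omega&\text{if }\omega\le\tau,\\ \sqrt{2(\tau^2+\omega^2)}&\text{if }\omega>\tau.\end{cases}\]

\begin{theorem}\label{thm:upper}
Assume H\ref{H1} and H\ref{H2}, and let $q\in\{1,2,\infty\}$. There are a universal constant $C$, and a constant $a$ depending only on $\eta$, for which the following holds. If $p\ge a$ and
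\[n\ge aLs\log p\quad(q=1,2),\qquad n\ge as^2\log p\quad(q=\infty),\]
then
\[\PE\left[\hat\Pi_q\left(\nnorm{\theta-\theta_\star}_q>\frac{r_q+C\eta s^{1/q}t}{\sqrt n}\;\Big|\;X\right)\right]\le p^{-\eta/2}.\]
\end{theorem}
\begin{proof}See Section \ref{sec:pf:upper}.\end{proof}

\begin{remark}
The radius in Theorem 7 of \citet{A15} is at least $1152\sqrt6\sqrt{\bar s\log(p)/n}$ times a function of sparse eigenvalues, where $\bar s$ is the degree inflated by a restricted condition number. Here $r_2/\sqrt n\le\sqrt{8s\log(p)/n}$ for every $\vartheta$. By Proposition \ref{prop} the gain over \eqref{eq:old} is of order at least $\sqrt L$ in the worst case, and $L$ can be as large as $s$. The two sample size conditions involve different eigenvalues and are not nested. Both reduce to $n\gtrsim s\log p$ when the spectrum is bounded, because $\lambda_{\max}(R)$ is at most the condition number of $\vartheta$.
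\end{remark}

To state the converse, set
\[\mathcal R_q(r)=\inf_\Pi\sup_{\vartheta\in\Pc(s,L)}\PE\left[\Pi\left(\nnorm{\theta-\theta_\star}_q>r/\sqrt n\;\big|\;X\right)\right].\]
The infimum is over all Markov kernels $\Pi(\mathrm d\theta|X)$, which may depend on $s$ and $L$. It includes all posteriors, quasi-posteriors and point estimators.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,1)$ and $q\in\{1,2,\infty\}$. Let $p\to\infty$ with $s\le p^{1-\varepsilon}$, $L\ge1+\varepsilon$ and $s\log p=o(n)$. If $q=\infty$ assume also that $s^2\log p=o(n)$. Then for any sequence of integers $\ell\le L$ dividing $s$,
\[\mathcal R_q\big((1-\varepsilon)\,r_q(s,\ell)\big)\to1.\]
\end{theorem}
\begin{proof}See Section \ref{sec:pf:lower}.\end{proof}

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm:lower}, suppose that $Ls\log p=o(n)$ and that one of the following holds:
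\begin{enumerate}
\item $L=s+1$, with $s\to\infty$ if $q=1$;
\item $L$ is an integer dividing $s$;
\item $L=o(s)$;
\item $q=\infty$.
\end{enumerate}
Then $\mathcal R_q(c\,r_q(s,L))$ tends to $0$ for every $c>1$, and to $1$ for every $c<1$.
\end{corollary}
\begin{proof}
Since $r_q\ge\sqrt\varepsilon s^{1/q}t$, the case $c>1$ follows from Theorem \ref{thm:upper} with $\eta$ small. For $c<1$ apply Theorem \ref{thm:lower} with a smaller $\varepsilon$, and with $\ell=s,L,1,1$ in the four cases. In each case $r_q(s,\ell)/r_q(s,L)\to1$.
\end{proof}

\begin{remark}
Case (1) gives the three formulas of the introduction. The term $\sqrt s\,\tau$ in $r_2$ is the usual cost of edges that are hidden in the noise. The term $\sqrt L\,t$ comes from the unluckiest of the $p$ nodes, whose neighbors may form cliques of size $L$ with nearly identical errors. In the $\ell_1$ norm a second mechanism takes over when $\omega>\tau$. At the unluckiest node the true neighbors then stand above the noise, but so does a set of false neighbors of the same size, and the data favor the wrong set.
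\end{remark}

\section{Some concluding remarks}\label{sec:conc}
We have obtained the exact contraction radius of neighborhood selection in three norms, with no lower bound on the spectrum. Several questions remain. When $L\le s$ is of the same order as $s$ but does not divide it, our bounds for $q=1,2$ match only up to a universal factor. The priors for $q=1$ and $q=\infty$ use the parameters of the class. We have no polynomial-time algorithm for the statistics $y$. Finally, the sharp constants are reached with a large inverse temperature $\gamma$, and we make no claim about the coverage of credible sets.

\section{Proofs of the main results}\label{sec:proof}
We write $\|u\|_\Gamma^2=u'\Gamma u$. The letter $C$ denotes universal constants. We often use $\PP(|G|>x)\le e^{-x^2/2}$ for $G\sim\mathbf N(0,1)$ and $x\geq 0$.

\begin{lemma}\label{lem:conc}
Let $p\ge3$, and let $Y$ have $N$ independent $\mathbf N(0,\Gamma)$ rows and at most $2p$ columns, with $\Gamma$ possibly singular. With probability at least $1-p^{-3}$, for all $d\le N/(25\log p)$ and all $u,v$ supported in a common set of size $d$,
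\[\left|\frac{\|Yu\|_2}{\sqrt N}-\|u\|_\Gamma\right|\le5\sqrt{\frac{d\log p}N}\|u\|_\Gamma,\quad
\left|\frac{u'Y'Yv}{N}-u'\Gamma v\right|\le15\sqrt{\frac{d\log p}N}\|u\|_\Gamma\|v\|_\Gamma.\]
\end{lemma}
\begin{proof}
For $d\le N$, the singular values of an $N\times d$ standard Gaussian matrix are within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{DS01}. Whiten each set of $d$ columns on the range of its covariance, and take $x^2=12d\log p$. Since $\sum_{d\ge1}2(2p)^dp^{-6d}\le p^{-3}$, this gives the first bound. Squaring gives the second for $u=v$, and polarization gives it in general.
\end{proof}

The next lemma produces the exact constants. It rests on the following Gaussian form of the Brascamp--Lieb inequality \citep[Theorem 1]{CDP15}. If $\zeta$ is a centered Gaussian vector with unit variances and covariance at most $\mathrm{diag}(L_k)$ in the positive semidefinite order, then for measurable $g_k\ge0$,
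\begin{equation}\label{eq:BL}
\PE\prod_k g_k(\zeta_k)\le\prod_k\left(\PE\, g_k(\zeta_k)^{L_k}\right)^{1/L_k}.
\end{equation}

\begin{lemma}\label{lem:BL}
Let $z$ be a centered Gaussian vector with $\mathrm{Cov}(z)\preceq R_0\preceq\mathrm{diag}(L_k)$, where $R_0$ has unit diagonal. For any $u_k\ge0$, with probability at least $1-p^{-1-\eta}$,
\[\sum_k\frac{(z_k^2-u_k^2)_+}{L_k}\le(1+\eta)^2t^2+\frac3\eta\sum_k\frac{e^{-u_k^2/2}}{L_k}.\]
\end{lemma}
\begin{proof}
Let $F(z)$ be the left side and $c=1/(2+2\eta)$. The function $e^{cF}$ is convex, so Jensen's inequality gives $\PE e^{cF(z)}\le\PE e^{cF(\zeta)}$ with $\zeta\sim\mathbf N(0,R_0)$. Moreover
\[\PE e^{c(G^2-u^2)_+}\le1+\int_0^\infty ce^{cx}e^{-(u^2+x)/2}\,\mathrm dx=1+\eta^{-1}e^{-u^2/2}.\]
By \eqref{eq:BL}, $\log\PE e^{cF(z)}\le\eta^{-1}\sum_ke^{-u_k^2/2}/L_k$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf:upper}
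Fix $\eta$. It suffices to prove the bound eventually along every sequence of models with $p\to\infty$ and $Ls\log p=o(n)$, and with $s^2\log p=o(n)$ if $q=\infty$. The terms $o(\cdot)$ and $O(\cdot)$ may depend on $\eta$ and are uniform in the node indices. The procedure and the loss are equivariant under rescaling of the variables, so we assume $\vartheta=R$. Put $\Sigma=R^{-1}$ and $\epsilon_n=\sqrt{s\log(p)/n_0}$, so that $\sqrt L\epsilon_n\to0$. Vectors indexed by $k\neq j$ are extended by a zero when needed.

\begin{lemma}\label{lem:pilot}
With probability at least $1-p^{-2}$, for all $j$,
\[\|\tilde\theta_{\cdot j}\|_0\le6s,\qquad\|\tilde\theta_{\cdot j}-\theta_{\star\cdot j}\|_\Sigma+|\hat\sigma_j-1|\le C\epsilon_n.\]
\end{lemma}
\begin{proof}
The vector $\xi=X^0_{\cdot j}-X^{0(j)}\theta_{\star\cdot j}$ is standard Gaussian and independent of $X^{0(j)}$. Apply Lemma \ref{lem:conc} to $[X^{0(j)},\xi]$. Put $\Delta=\tilde\theta_{\cdot j}-\theta_{\star\cdot j}$, $d=\|\tilde\theta_{\cdot j}\|_0$, $b=\log(p)/n_0$ and $x=\|X^{0(j)}\Delta\|_2/\|\xi\|_2$. Eventually $5\sqrt{(d+2s)b}\le1/4$, so
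\[|\xi'X^{0(j)}\Delta|\le15n_0\sqrt{(d+2s)b}\,\|\Delta\|_\Sigma\le27\sqrt{(d+2s)b}\;x\|\xi\|_2^2.\]
Comparing $\tilde\theta_{\cdot j}$ with $\theta_{\star\cdot j}$ in \eqref{eq:pilot} gives
\[1+\frac{x^2}2-1458(d+2s)b\le\frac{\|\xi-X^{0(j)}\Delta\|_2^2}{\|\xi\|_2^2}\le\frac{1-A_0db}{1-A_0sb}\le1-A_0db+2A_0sb.\]
Hence $x^2/2+1542\,db\le8916\,sb$, so $d\le6s$ and $x\le C\epsilon_n$. The claims follow from Lemma \ref{lem:conc} and the triangle inequality.
\end{proof}

Next we reduce each column to a sequence model with correlated noise. Let $R^{(j)}$ be $R$ without its $j$-th row and column.

\begin{lemma}\label{lem:red}
There are centered Gaussian vectors $z_{\cdot j}$ with $\mathrm{Cov}(z_{\cdot j})\preceq R^{(j)}$ such that, with probability at least $1-4p^{-2}$, for all $k\ne j$,
\[|z_{kj}|\le2t,\qquad|y_{kj}-\mu_{\star kj}-z_{kj}|\le3\eta t+e_{kj}.\]
Here $e_{kj}\ge0$, $\|e_{\cdot j}\|_0\le s$ and $\|e_{\cdot j}\|_2\le\eta\sqrt s\,t$. If $s^2\log p=o(n)$ we can take $e=0$.
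\end{lemma}
\begin{proof}
Condition on $X^0$ and fix $j$. With $D=\mathrm{diag}(\hat\sigma_k)$, the rows of $W$ have precision $\Omega=DRD$. The rows of $V$ have precision $\Gamma$, where $\Gamma_{kl}=\Omega_{kl}-\Omega_{kj}\Omega_{jl}/\Omega_{jj}$. Put $\beta_\star=\mu_{\star\cdot j}/\sqrt N$. Then $\xi=W_{\cdot j}-V\beta_\star$ is $\mathbf N(0,I/\Omega_{jj})$ and independent of $V$. Define
\[Z^\star=V\Gamma/\sqrt N,\qquad z_{kj}=\frac{(\Gamma V'\xi)_k}{\hat\sigma_k\|\xi\|_2}.\]
Given $\xi$, the vector $z_{\cdot j}$ is centered Gaussian with covariance $(R_{kl}-R_{kj}R_{jl})_{k,l}\preceq R^{(j)}$. This is therefore also its unconditional law, and $\max_{k,j}|z_{kj}|\le2t$ with probability at least $1-p^{-2}$.

We now work on the events of Lemma \ref{lem:pilot} and of Lemma \ref{lem:conc} for $[V,V\Gamma,\xi]$, and check that $(Z^\star,\sqrt L)$ is feasible. Write $\hat\xi_k=Wm_k$. By Lemma \ref{lem:pilot}, $\|m_k-\Omega_{\cdot k}\|_{\Omega^{-1}}\le C\epsilon_n$. Since $|v_j|\le\sqrt{\Omega_{jj}}\|v\|_{\Omega^{-1}}$ for all $v$, we also have $|\tilde\beta_{jk}+\Omega_{jk}|\le C\epsilon_n$. Now
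\[\sqrt N\tilde Z_{\cdot k}=W(m_k+\tilde\beta_{jk}m_j),\qquad\sqrt NZ^\star_{\cdot k}=W\Big(\Omega_{\cdot k}-\frac{\Omega_{jk}}{\Omega_{jj}}\Omega_{\cdot j}\Big).\]
Their difference is $Vu$ for some $u$ with $\|u\|_0\le Cs$ and $\|u\|_{\Gamma^{-1}}\le C\epsilon_n$. Thus $\|\tilde Z_{\cdot k}-Z^\star_{\cdot k}\|_2\le C\epsilon_n\leq\eta$. Next, for $d=\|u\|_0+\|v\|_0\le N/(100\log p)$,
\[|v'(Z^{\star\prime}V-\sqrt NI)u|\le15\sqrt{d\log p}\,\|v\|_\Gamma\|u\|_{\Gamma^{-1}}\le30\sqrt{\frac{d\log p}N}\,\|v\|_\Gamma\|Vu\|_2.\]
As $\|v\|_\Gamma\le(1+o(1))\min(\sqrt L\|v\|_2,\|v\|_1)$, feasibility follows. So $\Lambda\le\sqrt L$ and
\begin{equation}\label{eq:close}
\max_k\|Z_{\cdot k}-Z^\star_{\cdot k}\|_2\le\eta+C\epsilon_n.
\end{equation}

With $\Delta=\beta_\star-\tilde\beta_{\cdot j}$ we have the decomposition
\[y_{\cdot j}-\mu_{\star\cdot j}=Z^{\star\prime}\xi+(Z-Z^\star)'\xi+B,\qquad B=(Z'V-\sqrt NI)\Delta.\]
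The first term has entries $z_{kj}\hat\sigma_k\|\xi\|_2/\sqrt N=z_{kj}+o(t)$. The second is Gaussian given $(X^0,V)$, and \eqref{eq:close} is an event determined by $(X^0,V)$. Outside a further event of probability $p^{-2}$, its entries are therefore at most $(2\eta+o(1))t$ in absolute value for all $j$.

Finally, $\|\Delta\|_0\le7s$ and $\|V\Delta\|_2\le C\sqrt N\epsilon_n$. So \eqref{eq:Z} gives
\[\max_{|T|\le s}\|B_T\|_2\le C\sqrt{Ls\log p}\;\epsilon_n=o(\sqrt s\,t),\qquad\|B\|_\infty\le C\sqrt{s\log p}\;\epsilon_n.\]
Let $e_{\cdot j}$ retain the $s$ largest values $|B_k|$. By the first bound the others are $o(t)$. If $s^2\log p=o(n)$, all of them are $o(t)$ by the second bound.
\end{proof}

Let $\hat\mu_{kj}=\mathrm{sign}(y_{kj})(|y_{kj}|-\lambda_j)_+$. Draws from the quasi-posterior stay close to $\hat\mu$.

\begin{lemma}\label{lem:post}
For large $p$ and any data, with $\hat\Pi_q$-probability at least $1-1/p$ we have $|\mu_{kj}-\hat\mu_{kj}|\le3\eta^3t\,\one_{\{\hat\mu_{kj}\ne0\}}$ for all $k\neq j$.
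\end{lemma}
\begin{proof}
Drop the indices and put $F(x)=x^2/2-xy+\lambda|x|$. Then $F(\hat\mu)=-\hat\mu^2/2$ and $F(x)-F(\hat\mu)\ge(x-\hat\mu)^2/2$. If $\hat\mu\ne0$, equality holds for all $x$ with the sign of $\hat\mu$. The law of $\mu$ is proportional to
\[e^{-\gamma\hat\mu^2/2}\delta_0(\mathrm dx)+c\sqrt{\frac\gamma{2\pi}}e^{-\gamma(F(x)-F(\hat\mu))}\mathrm dx,\qquad c=\frac{\lambda\sqrt{2\pi\gamma}}{2(p^4-1)}.\]
Since $5\eta t\le\lambda\le3t$, eventually $p^{-4}\le c\le p^{-3}$. If $\hat\mu=0$, then $\mu\ne0$ has probability at most $c$. Otherwise the total mass is at least $c/2$, while the set $\{|x-\hat\mu|>3\eta^3t\}$ has mass at most $(1+c)p^{-9}$. In both cases the failure probability is at most $p^{-3}$, and there are fewer than $p^2$ entries.
\end{proof}

We now work on the event of Lemma \ref{lem:red}. Fix $j$, drop it from the notation, and let $S$ be the support of the true column. Soft thresholding gives
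\begin{equation}\label{eq:soft}
|\hat\mu_k-\mu_{\star k}|\le e_k+\begin{cases}\min(|y_k|,\lambda)+|z_k|+3\eta t,&k\in S,\\(|z_k|+3\eta t-\lambda)_+,&k\notin S.\end{cases}
\end{equation}
Apply Lemma \ref{lem:BL} with $L_k=L$, $u_k=0$ on $S$ and $u_k=\tau$ off $S$. Since $\omega\le\sqrt2\,t$, we get
\begin{equation}\label{eq:key}
\sum_{k\in S}z_k^2+\sum_{k\notin S}(z_k^2-\tau^2)_+\le(1+\eta)^2Lt^2+6s/\eta\le s\bar\omega^2.
\end{equation}
Apply it also with $u_k^2=2\log(p/i)$, for every power of two $i<p$. This gives $i\,(|z|_{(i)}^2-2\log(p/i))\le(1+\eta)^2Lt^2+3i/\eta$. Since $L\le2s$, rounding down to a power of two shows that for all $i<p$,
\[|z|_{(i)}\le\sqrt{2\log(p/i)}+t\sqrt{5s/i}+O(1).\]
We have $|y_k|\le|z_k|+3\eta t$ for all but $2s$ indices. Therefore
\begin{equation}\label{eq:count}
|y|_{(i)}\le|z|_{(i-2s)}+3\eta t<\ell_i\qquad\text{whenever }10s/\eta^2\le i<p.
\end{equation}

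\medskip\noindent\emph{The case $q=2$.} By \eqref{eq:count}, $\|\hat\mu\|_0\le\hat\imath\le10s/\eta^2$, and so $\lambda\ge\tau+5\eta t-O(1)\ge\tau+3\eta t$. The $i$-th largest of the numbers $\min(|y_k|,\lambda)$ is at most $\ell_i$. Indeed $\lambda\le\ell_i$ for $i\le\hat\imath$, and $|y|_{(i)}<\ell_i$ for $i>\hat\imath$. Also $\sum_{i\le s}2\log(p/i)\le s(\tau^2+2)$. Put $w_k=|z_k|$ on $S$ and $w_k=(|z_k|-\tau)_+$ off $S$. Then \eqref{eq:soft} gives
\[\|\hat\mu-\mu_\star\|_2\le\sqrt s\,\tau+\|w\|_2+10\eta\sqrt s\,t,\]
and \eqref{eq:key} gives $\|w\|_2\le\sqrt s\,\bar\omega$. If $L\le s$ or $s\ge1/\eta$, then $\bar\omega\le\min(\omega,t)+3\eta t$.

Suppose instead that $L>s$ and $s<1/\eta$. Then $\tau/t\to1$, and $|z_k|\le2t$ implies $w_k^2\le\frac12(z_k^2-\tau^2)_+$ off $S$. A row of $R^{(j)}$ indexed by $S$ has at most $s$ non-zero entries, and any other row has at most $2s$. By diagonal dominance, Lemma \ref{lem:BL} applies with $L_k=s$ on $S$ and $L_k=2s$ off $S$. It gives $\|w\|_2^2/s\le(1+\eta)^2t^2+6/\eta$. In all cases $\|\hat\mu-\mu_\star\|_2\le r_2+13\eta\sqrt s\,t$.

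\medskip\noindent\emph{The case $q=1$.} Since $h\ge\tau$, \eqref{eq:count} again gives $\|\hat\mu\|_0\le10s/\eta^2$. Put $v=\min(\bar\omega,u_0)$. For every real $x$,
\[|x|\le\frac v2+\frac{x^2}{2v},\qquad(|x|-h)_+\le\frac{(x^2-\tau^2)_+}{2u_0}\le\frac{(x^2-\tau^2)_+}{2v}.\]
Hence \eqref{eq:soft} and \eqref{eq:key} give
\[\|\hat\mu-\mu_\star\|_1\le s\Big(h+\frac v2+\frac{\bar\omega^2}{2v}\Big)+9\eta st=s\,\psi(\tau,\bar\omega)+9\eta st.\]
For the equality, note that $(h,v)=(\tau,\bar\omega)$ if $\bar\omega\le\tau$. Otherwise $v=u_0$ and the bracket equals $2u_0$. The function $\psi(\tau,\cdot)$ is $\sqrt2$-Lipschitz, so the bound is at most $r_1+12\eta st$.

\medskip\noindent\emph{The case $q=\infty$.} Here $e=0$. By a union bound over all columns, with probability at least $1-2p^{-2\eta}$ we have $|z_{kj}|\le\sqrt2\,t+\eta t$ everywhere, and $|z_{kj}|\le\sqrt{2\log(ps)}+\eta t$ on the support of $\theta_\star$. Then \eqref{eq:soft} gives $\|\hat\mu-\mu_\star\|_\infty\le r_\infty+9\eta t$.

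\medskip
In each case Lemma \ref{lem:post} adds at most $30\eta s^{1/q}t$ to the error. Returning from $\mu$ to $\theta$ multiplies each entry by $\hat\sigma_j/(\hat\sigma_k\sqrt N)\le(1+\eta)/\sqrt n$, and $r_q\le3s^{1/q}t$. This gives the stated radius. We used Lemma \ref{lem:BL} $O(\log p)$ times per column, so the total failure probability is $O(p^{-\eta}\log p)$, which is eventually below $p^{-\eta/2}$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf:lower}
\subsubsection{A family of models}\label{sec:family}
Take $K$ disjoint blocks $C_1,\dots,C_K$ of $d$ nodes each, and $H$ further nodes called hubs. The remaining nodes are independent standard normal variables. A configuration $A=(A_1,\dots,A_H)$ assigns a set $A_h$ of blocks to each hub $h$. Let $\mathbf A$ be its $K\times H$ incidence matrix. For $\rho\in[0,1)$ and $\nu>0$ put
\[Q=(1-\rho)I_d+\rho\one\one',\quad\kappa=1+\rho(d-1),\quad b=\frac\nu{\sqrt n},\quad u_i=\sqrt{\frac\kappa d}\,\one'x_{C_i}.\]
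On the blocks and hubs, define $\vartheta_A$ by
\[x'\vartheta_Ax=\sum_ix_{C_i}'Qx_{C_i}+\sum_hx_h^2-2b\sum_h\sum_{i\in A_h}u_ix_h.\]
We have $x_{C_i}'Qx_{C_i}=u_i^2+(1-\rho)\|x_{C_i}^\perp\|_2^2$, where $x^\perp$ is the part orthogonal to $\one$. So if $b\|\mathbf A\|<1$, where $\|\cdot\|$ is the spectral norm, then $\vartheta_A$ is positive definite, has unit diagonal, and satisfies $\lambda_{\max}(\vartheta_A)\le(1+b\|\mathbf A\|)\kappa$. The column $\theta_{\star\cdot h}$ equals $b\sqrt{\kappa/d}$ on the blocks in $A_h$ and vanishes elsewhere.

Let $U$ be the $n\times K$ matrix of observed values of the $u_i$. Its rows have covariance $(I-b^2\mathbf A\mathbf A')^{-1}$. Moreover $X_{\cdot h}=bU\one_{A_h}+\xi_h$, where the $\xi_h$ are standard Gaussian vectors, independent of each other and of $U$. In this section we write $y_{ih}=U_{\cdot i}'X_{\cdot h}/\sqrt n$ and $G=U'U/n$. Given $(A,U)$,
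\begin{equation}\label{eq:ylaw}
y_{\cdot h}\sim\mathbf N(\nu G\one_{A_h},G),\quad\text{independently over }h.
\end{equation}
Up to a term free of $A$, the log-likelihood is
\begin{equation}\label{eq:lik}
\frac n2\log\det(I-b^2\mathbf A\mathbf A')+\nu\sum_h\sum_{i\in A_h}y_{ih}.
\end{equation}
With $M_h=(I-b^2\sum_{h'\ne h}\one_{A_{h'}}\one_{A_{h'}}')^{-1}$, we have
\begin{equation}\label{eq:det}
\det(I-b^2\mathbf A\mathbf A')=(1-b^2\one_{A_h}'M_h\one_{A_h})/\det M_h.
\end{equation}
We shall draw $A$ at random, then $X$, then $\hat\theta\sim\Pi(\cdot|X)$. It suffices to show that $\hat\theta$ misses $\theta_\star$ by more than the stated radius with probability tending to one. All estimates below are uniform in $\Pi$, $A$ and $h$.

\subsubsection{Reduction to one hub, for $q\in\{1,2\}$}
Here $\omega=t/\sqrt m$ with $m=s/\ell$, and $\tau\ge\sqrt\varepsilon\,t$. Put $\delta=\varepsilon/10$ and
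\[\rho=1-\delta,\quad g=\Big\lceil\frac\ell{\log p}\Big\rceil,\quad d=\ell+1-g,\quad K=\Big\lfloor\frac p{2d}\Big\rfloor,\quad H=\Big\lfloor\frac{Kg}{2m}\Big\rfloor.\]
Then $d/\ell\to1$, $K/m\asymp p/s$, and $p/(Cm\log p)\le H\le p/2$. We shall choose $\nu\le2t$.

Let $A$ be uniform among the configurations in which every $|A_h|=m$ and no block is used more than $g$ times. Hubs have degree $md\le s$, and block nodes have degree at most $d-1+g=\ell$. Also $b\|\mathbf A\|\le b\sqrt{mg}\to0$, and $\kappa\le L-\delta(L-1)$ with $L\ge1+\varepsilon$. So eventually $\vartheta_A\in\Pc(s,L)$. By Lemma \ref{lem:conc}, with probability tending to one,
\begin{equation}\label{eq:G}
\max_{|T|\le3m}\|G_{TT}-I\|=o(1).
\end{equation}

Call a block \emph{free for $h$} if the other hubs use it fewer than $g$ times. At least $K/2$ blocks are free for $h$, including those in $A_h$. Let $\mathcal F_h$ be the $\sigma$-field generated by $X$, $\hat\theta$ and $(A_{h'})_{h'\ne h}$. Since $\|M_h-I\|\to0$, \eqref{eq:lik} and \eqref{eq:det} give, uniformly over sets $B$ of $m$ free blocks,
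\begin{equation}\label{eq:cond}
\PP(A_h=B|\mathcal F_h)\propto\exp\Big(\nu\sum_{i\in B}y_{ih}+o(m\log p)\Big).
\end{equation}

Let $F_h$ be the event $\|\hat\theta_{\cdot h}-\theta_{\star\cdot h}\|_q>(1-\delta)^2\|\theta_{\star\cdot h}\|_q$. Since $\kappa/d\ge\rho$, on $F_h$ we have
\begin{equation}\label{eq:rad}
\sqrt n\,\nnorm{\hat\theta-\theta_\star}_q\ge(1-o(1))(1-\delta)^{5/2}s^{1/q}\nu.
\end{equation}
The hubs are dependent, which we handle by a switching argument. Suppose that some events $E_h$ satisfy
\begin{equation}\label{eq:switch}
\PP\Big(\bigcup_hE_h\Big)\to1,\qquad\PP(E_h\setminus F_h|\mathcal F_h)\le o(1)\,\PP(F_h|\mathcal F_h).
\end{equation}
The event $O_h=\bigcap_{h'\ne h}F_{h'}^c$ belongs to $\mathcal F_h$, and the events $O_h\cap F_h$ are disjoint. Hence
\[\PP\Big(\bigcap_hF_h^c\Big)\le o(1)+\sum_h\PP(O_h\cap E_h\setminus F_h)\le o(1)+o(1)\sum_h\PP(O_h\cap F_h)=o(1).\]
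Thus \eqref{eq:switch} implies that \eqref{eq:rad} holds with probability tending to one.

\subsubsection{Hidden neighbors}\label{sec:hidden}
Take $u=(1-\delta)\tau$ and $\nu=u+\sqrt{2\log(H)/m}$, so that $\nu\ge u+\omega-o(t)$. Put $c=\delta\varepsilon/2$ and $\delta'=c\delta/20$. Let $\mathcal W_h$ be the set of blocks $i$ that are free for $h$ and satisfy $|y_{ih}-u|\le\delta't$. Define
\[E_h=\{|A_h\setminus\mathcal W_h|\le\delta m/2,\ |\mathcal W_h|\ge mp^c\}.\]

We first show that some $E_h$ occurs. By \eqref{eq:ylaw}, $(y_{ih})_{i\in A_h}=\nu G_h\one+G_h^{1/2}\zeta_h$, where $G_h=G_{A_hA_h}$ and the $\zeta_h$ are independent $\mathbf N(0,I_m)$ vectors given $(A,U)$. Choose $h$ to minimize $\one'\zeta_h$. Then $\one'\zeta_h/\sqrt m=-\sqrt{2\log H}+o_\PP(1)$. The part of $\zeta_h$ orthogonal to $\one$ is independent of this choice and has norm $O_\PP(\sqrt m)$. With \eqref{eq:G} this gives $\sum_{i\in A_h}(y_{ih}-u)^2=o_\PP(mt^2)$. So this hub meets the first condition in $E_h$ with probability tending to one.

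For the second condition, fix any $h$ and condition on $(A,X_{\cdot h})$ instead. By Lemma \ref{lem:conc} we may assume $\|X_{\cdot h}\|_2^2=(1+o(1))n$. The covariance of $(u_1,\dots,u_K,x_h)$ is $I+o(1)$ in spectral norm, and the vector of covariances between the $u_i$ and $x_h$ has norm $O(b\sqrt m)$. So $y_{\cdot h}=v+T\zeta$, where $\|v\|_2=O(t\sqrt m)$, $\|T-I\|=o(1)$ and $\zeta\sim\mathbf N(0,I_K)$. All but $O(m)$ entries of $v$ are at most $\delta't/2$ in absolute value, and $\|(T-I)\zeta\|_\infty=o(t)$ with probability at least $1-p^{-2}$. The number of free $i$ with $\zeta_i\in[u,u+1]$ is binomial, with mean at least
\[Ke^{-u^2/2}p^{-o(1)}\ge m(p/s)^\delta p^{-o(1)}\ge mp^{2c-o(1)}.\]
By Chernoff's bound and a union bound, $|\mathcal W_h|\ge mp^c$ for all $h$ with probability tending to one.

It remains to prove the second part of \eqref{eq:switch}. Let $\hat v_i$ be the average of $\hat\theta_{\cdot h}$ over $C_i$, divided by $b\sqrt{\kappa/d}$, and let $\hat S=\{i:\hat v_i\ge\delta\}$. On $F_h^c$, Jensen's inequality gives $\|\hat v-\one_{A_h}\|_q\le(1-\delta)^2m^{1/q}$. It follows that
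\[|\hat S|\le2m/\delta^2,\qquad|\hat S\cap A_h|\ge\delta m.\]
Condition on $\mathcal F_h$ and on the set $A_h\setminus\mathcal W_h$. These determine $\hat S$, $\mathcal W_h$ and $E_h$. By \eqref{eq:cond}, the law of $J=A_h\cap\mathcal W_h$ is at most $e^{2\nu\delta'tm+o(m\log p)}\le p^{9\delta'm}$ times the uniform law on the subsets of $\mathcal W_h$ of the same size. On $E_h$, the event $F_h^c$ requires $|\hat S|\le2m/\delta^2$ and $|J\cap\hat S|\ge\delta m/2$. Its conditional probability is thus at most
\[p^{9\delta'm}\,2^m\big(2\delta^{-2}p^{-c}\big)^{\delta m/2}=\big(O(1)\,p^{-c\delta/20}\big)^m=o(1).\]
So on $E_h$ it is $o(1)$ times the conditional probability of $F_h$, and averaging over $A_h\setminus\mathcal W_h$ gives \eqref{eq:switch}.

By \eqref{eq:rad}, with probability tending to one,
\begin{equation}\label{eq:first}
\sqrt n\,\nnorm{\hat\theta-\theta_\star}_q\ge(1-4\delta)s^{1/q}(\tau+\omega).
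\end{equation}
This proves the theorem for $q=2$, and for $q=1$ when $\omega\le\tau$.

\subsubsection{False neighbors}
Let $q=1$ and $\omega>\tau$; we pass to subsequences to separate cases. Now $m=t^2/\omega^2\le1/\varepsilon$ is bounded, $H=p^{1-o(1)}$ and $K\asymp e^{\tau^2/2}$. Put
\[\bar u=\sqrt{(\tau^2+\omega^2)/2},\qquad u=(1-\delta)\bar u,\qquad\nu=2u,\]
so that $r_1=2s\bar u$. If $u\le(1+\delta)\tau$, then $r_1\le\frac{1+\delta}{1-\delta}s(\tau+\omega)$ and \eqref{eq:first} suffices. We therefore assume $u>(1+\delta)\tau$.

Let $E_h$ be the event that, for some set $B$ of $m$ free blocks disjoint from $A_h$,
\[y_{ih}\in[u,u+1]\ \text{ on }A_h,\qquad y_{ih}\in[\bar u,\bar u+1]\ \text{ on }B,\qquad y_{ih}<u\ \text{ elsewhere}.\]
Condition on $(A,U)$ and assume \eqref{eq:G}. By \eqref{eq:ylaw}, the restriction of $y_{\cdot h}$ to at most $2m+1$ blocks including $A_h$ has mean $\nu\one_{A_h}+o(t)$ and covariance $I+o(1)$. For a fixed $B$, the first two requirements therefore have probability $\pi_0p^{o(1)}$, where $\pi_0=e^{-m(u^2+\bar u^2)/2}$. The probability that they hold while the third fails is at most $\pi_0Ke^{-u^2/2}p^{o(1)}\le\pi_0p^{-2\delta\varepsilon+o(1)}$, which is negligible. Different sets $B$ give disjoint events. Since $u^2+\bar u^2-\tau^2\le(1-\delta/2)\omega^2$ and $m\omega^2=2\log p$,
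\[\PP(E_h|A,U)\ge K^m\pi_0\,p^{-o(1)}\ge p^{-1+\delta/2-o(1)}.\]
The $E_h$ are conditionally independent, so one of them occurs with probability tending to one.

Define the $\mathcal F_h$-measurable sets $B_0=\{i:y_{ih}\in[u,u+1]\}$ and $B_1=\{i:y_{ih}\in[\bar u,\bar u+1]\}$. The event $E_h\setminus F_h$ has positive conditional probability only if $B_0$ and $B_1$ are disjoint sets of $m$ free blocks, and $\hat\theta_{\cdot h}$ is within the radius defining $F_h$ of the column given by $B_0$. In that case $E_h\setminus F_h\subseteq\{A_h=B_0\}$. The columns given by $B_0$ and $B_1$ are at $\ell_1$ distance $2\|\theta_{\star\cdot h}\|_1$, so also $\{A_h=B_1\}\subseteq F_h$. By \eqref{eq:cond},
\[\frac{\PP(A_h=B_0|\mathcal F_h)}{\PP(A_h=B_1|\mathcal F_h)}\le e^{-\nu m(\delta\bar u-1)+o(\log p)}=o(1).\]
This proves \eqref{eq:switch}. The right side of \eqref{eq:rad} is now $(1-o(1))(1-\delta)^{7/2}r_1$, which eventually exceeds $(1-\varepsilon)r_1$.

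\subsubsection{The case $q=\infty$}
We reduce the problem to exact support recovery, whose threshold in the sequence model was found by \citet{BNST18}. Take $d=1$, $K=H=\lfloor p/2\rfloor$ and $\nu=(2-\varepsilon)r_\infty$. Let $A$ be uniform among the bipartite graphs with $\lfloor Ks/4\rfloor$ edges and degrees at most $s$. Since $bs\to0$, eventually $\vartheta_A\in\Pc(s,L)$. An entrywise error of at most $(1-\varepsilon)r_\infty/\sqrt n<b/2$ allows exact recovery of $A$ by rounding. Under a uniform prior, maximum likelihood maximizes the probability of exact recovery. So it suffices to find, with probability tending to one, a graph with strictly larger likelihood than $A$.

By the Neumann series, $M_h$ and $(I-b^2\mathbf A\mathbf A')^{-1}$ equal $I+o(1)$ in the maximum absolute row sum norm. By Lemma \ref{lem:conc}, with probability tending to one $G$ differs from the latter matrix by $O(\sqrt{\log(p)/n})=o(1/s)$ entrywise. By \eqref{eq:ylaw}, given $(A,U)$ the $y_{ih}$ are then jointly Gaussian with means $\nu\one_{\{i\in A_h\}}+o(t)$, variances $1+o(1)$ and correlations $o(1)$.

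At least $3K/4$ nodes on each side have degree below $s$, so at least $K^2/2$ non-edges can be added. By Slepian's comparison with equicorrelated variables, the maximum of $M\to\infty$ jointly Gaussian standard variables with correlations $o(1)$ is at least $(1-o_\PP(1))\sqrt{2\log M}$. Hence some edge has $y_{ih}\le\nu-\sqrt{2\log(ps)}+o_\PP(t)$, and some addable non-edge has $y_{ih}\ge\sqrt2\,t-o_\PP(t)$.

Replace that edge by that non-edge. By \eqref{eq:det}, adding an edge multiplies the determinant by $1-(1+o(1))b^2$, and removing one divides it by such a factor. So the first term of \eqref{eq:lik} changes by $o(\nu^2)$. The second increases by at least $\nu(\varepsilon r_\infty-o_\PP(t))$. The new graph thus has larger likelihood with probability tending to one.\qed

\subsection{Proof of Proposition \ref{prop}}\label{sec:pf:prop}
Use the model of Section \ref{sec:family} with one block of size $d=s$, joined to one hub $h$. Choose $\rho$ so that $\kappa=L/2$, and take $\nu^2=cs\log(p)/16$. Then $b\le1/4$ and $\vartheta_A\in\Pc(s,L)$. Since $\nu\to\infty$, with probability tending to one
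\[\log\frac{f_h(0)}{f_h(\theta_{\star\cdot h})}=-\frac{b^2}2\|U\|_2^2-bU'\xi_h\ge-2\nu^2=-\frac{cs\log p}8.\]
For each fixed $u$, the ratio $f_h(u)/f_h(\theta_{\star\cdot h})$ is a conditional likelihood ratio and has mean one. We bound the normalizing constant from below by the contribution of $u=0$. With \eqref{eq:priortail} this gives
\[\PE\left[\check\Pi(\|\theta_{\cdot h}\|_0\ge s/2\,|\,X)\right]\le o(1)+p^{cs/8}p^{-cs/2}=o(1).\]
A vector with fewer than $s/2$ non-zero entries is at Euclidean distance more than $b\sqrt{\kappa/2}=\frac18\sqrt{cLs\log(p)/n}$ from $\theta_{\star\cdot h}$.\qed

\end{document}
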